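# Guided Speculative Inference with Exponentially Small Error at Any Fixed Rejection Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Guided Speculative Inference (GSI; Geuter et al., 2025) approximates the tilted policy $\pi_{\beta,B}\propto\pi_Be^{\beta r}$ by selecting one of $n$ drafts from a small model $\pi_S$. If it rejects that draft, it generates a batch from the target model $\pi_B$. Its main theorem gives KL error $\epsilon$ with about $CL^2/\epsilon$ drafts, where $C=1+\chi^2(\pi_B\|\pi_S)$ and $L=e^{\beta\|r\|_\infty}$, but only with the rejection step switched off. We design a rejection step that cancels the bias of the drafts. At any prescribed rejection rate $\delta$, KL error $\epsilon$ then requires only $64CL^2/\delta$ drafts and, on rejection, one batch of $(12L/\delta)\log(7/\epsilon)$ target samples. No bound on the likelihood ratio is needed. We show that no rule that only selects among drafts can beat the order $CL^2/\epsilon$. We also determine the minimax batch size up to universal constants, for $C\ge2$ and all small $\delta,\epsilon$ with $\epsilon\ge e^{-CL/\delta}$.

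## 1 Introduction

A language model can be aligned to a reward at test time by generating several candidates and choosing among them. Soft best-of-$n$ sampling (Verdun et al., 2025) makes this choice so that the output approaches the optimizer of a KL-regularized reward objective. Its cost is that a large model must decode every candidate.

GSI (Geuter et al., 2025) lets a small model decode the candidates and uses the large model to score them. The large model decodes only when the selected draft is rejected. The KL guarantee of GSI has two limitations. It needs a number of drafts proportional to $1/\epsilon$, and it does not cover the rejection step. In fact, the complete algorithm generally does not converge to the tilted policy (Section 3).

Later work has improved the rule for choosing among the drafts (Liu et al., 2026; Kurennoy et al., 2026; Shin et al., 2026). However, no such rule can return a step that was never drafted. Under the hypotheses of the GSI theorem, this keeps the worst-case error of all of them at order $1/n$ or above.

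**Contributions.** We use the rejection step to supply the probability mass that the drafts miss.

- We introduce *Corrected GSI*, which uses one batch of drafts and, on rejection, one batch from the target model, as GSI does (Section 4).
- We prove that at any fixed rejection rate, the error of the complete algorithm decays exponentially in the batch size. The bound is pointwise and needs no coverage assumption (Theorem 1). A variant adapts to the unknown normalizing constant (Corollary 2).
- We prove lower bounds for all algorithms of this form (Theorem 3) and obtain the minimax batch size (Theorem 4). The original GSI bound has the optimal order when $\delta\le\epsilon$. Ours has it when $e^{-CL/\delta}\le\epsilon<\delta$.

## 2 Related Work

**Selecting Among Proposals.** Soft best-of-$n$, and GSI without rejection, are instances of sampling importance resampling. Block and Polyanskiy (2023) study how many proposals any selection rule needs under an $f$-divergence constraint. Theorem 3(a) adapts the missing-mass argument used in that setting. Shin et al. (2026) give a parameter-free selection rule. Kurennoy et al. (2026) show that independence Metropolis–Hastings is at least as accurate as importance resampling in every convex $f$-divergence.

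The closest work is ExpBoN (Liu et al., 2026). On a finite space, it has total variation error at most $(1-1/W)^n$, where $W$ is the largest target-to-proposal ratio. This ratio is not controlled by $C$ and $L$. Their version of GSI clips the likelihood ratio, at the price of a bias that does not vanish with $n$. Our exponential bound does not involve $W$ and holds even when $W=\infty$.

**Speculative Decoding and Reward-Guided Speculation.** Speculative decoding (Leviathan et al., 2023) is exact because a rejection is followed by a draw from a residual distribution, computed by enumerating the vocabulary. For reasoning steps, neither the residual nor the normalizing constant can be computed this way. Reward-guided speculative decoding (Liao et al., 2025) and GSI instead reject by thresholding a score. Rowan and Khisti (2026) extend the $O(1/n)$ bound for the selection stage of GSI to several draft models.

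**Poisson Races and Debiasing.** Our draft selection is a truncation of the Poisson race of Maddison (2016), also called the Poisson functional representation (Li and El Gamal, 2018). The bound on the winner's index in Appendix A.1 is known (Li and Anantharam, 2021), and we include its short proof.

Running an expensive computation with probability $\rho$ and multiplying its contribution by $1/\rho$ is a classical device, used for example in lazy and multifidelity ABC (Prangle, 2016; Prescott and Baker, 2020). Those methods return weighted samples. We need an unweighted one, which makes our correction an approximate linear Bernoulli factory (Nacu and Peres, 2005; Huber, 2016). Our main lower bound builds on an observation of Nacu and Peres: output probabilities are polynomials whose growth at complex arguments can be controlled.

## 3 Background

Fix a prompt $x$ and omit it from the notation. The target model $\pi_B$ and the draft model $\pi_S$ are distributions on the countably infinite set $\mathcal Y$ of reasoning steps. The reward $r$ takes values in $[0,R]$, and $\beta>0$.

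**Tilted Policy.** Define
$$
g=e^{\beta r},\qquad L=e^{\beta R},\qquad Z=\mathbb E_{\pi_B}[g]\in[1,L],\qquad \pi_{\beta,B}=\frac{\pi_B\,g}{Z},\qquad w=\frac{\pi_B\,g}{\pi_S}.
$$
We set $w=0$ where $\pi_B=0$, and $w=\infty$ where $\pi_S=0<\pi_B$. For $t>0$, we read $t/0=\infty$ and $t/\infty=0$. The tilted reward of GSI is $\tilde r=\beta^{-1}\log w$.

**Divergences.** We write $\mathrm{KL}(P\|Q)=\sum P\log(P/Q)$ and $\chi^2(P\|Q)=\sum P^2/Q-1$. Let $C\in[1,\infty]$ be an upper bound on $1+\chi^2(\pi_B\|\pi_S)$. Then
$$
M:=1+\chi^2(\pi_{\beta,B}\|\pi_S)\le CL^2/Z^2 .
$$

**Guided Speculative Inference.** GSI draws $n$ drafts and selects one with probability proportional to $w$. Let $\tilde\pi_{\rm GSI}$ be the law of that draft. Under the coverage assumption $\sup\pi_B/\pi_S<\infty$, Theorem 1 of Geuter et al. (2025) states that
$$
n\ge\frac{CL^2-1}{e^\epsilon-1}\quad\Longrightarrow\quad \mathrm{KL}(\pi_{\beta,B}\|\tilde\pi_{\rm GSI})\le\epsilon. \tag{1}
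$$
If the selected draft lies in $Y_<=\{\tilde r<u\}$, for a threshold $u$, GSI replaces it by a soft best-of-$n$ sample from $\pi_B$. The output lies in $Y_<$ exactly when both samples do. This has limiting probability $\pi_{\beta,B}(Y_<)^2$, so the complete algorithm is inconsistent whenever $0<\pi_{\beta,B}(Y_<)<1$.

## 4 Corrected Guided Speculative Inference

Consider a Poisson process on $\mathcal Y\times(0,\infty)$ with intensity $\pi_B(y)g(y)\,dt$. Its earliest point is an exact sample from $\pi_{\beta,B}$. The drafts reveal one region of this process, which usually contains the earliest point. Samples from $\pi_B$ can reveal the rest.

We inspect the rest only with a small probability $\rho$. To compensate, we multiply the conditional probability $s$ that a target sample wins by $1/\rho$. The compensation is exact as long as $s\le\rho$. Since $s$ is bounded by a sum of many small independent terms, this condition fails with exponentially small probability.

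---

**Algorithm 1: Corrected GSI (one reasoning step)**

**Require:** $\pi_B,\pi_S,r,\beta$, batch sizes $n,m\ge1$, rate $\delta\in(0,1]$, scale $z$ (default $z=1$).

1. Sample $y_1,\dots,y_n\sim\pi_S$ and the first $n$ arrival times $\Gamma_1<\dots<\Gamma_n$ of a rate-one Poisson process.
2. Let $T=\min_i\Gamma_i/w(y_i)$, attained at $i^*$.
3. If $T=\infty$ or $\Gamma_n<n/2$, set $\rho=1$. Otherwise set $\rho=\min\{1,\frac\delta4\max(zT,(zT)^2)\}$.
4. With probability $1-\rho$, **accept** and return $y_{i^*}$.
5. Otherwise **reject**. Draw $J\sim\mathrm{Poisson}(m/2)$ and sample $y'_j\sim\pi_B$ for $j\le\min(J,m)$.
6. Give $y'_j$ the random clock $T'_j=\Gamma_n/w(y'_j)+V_j/g(y'_j)$, where the $V_j$ are independent and uniform on $[0,m/2]$. Before drawing the $V_j$, compute
$$
s=\mathbb P_V\big(\min_jT'_j<T\big)=1-\prod_j\Big(1-\min\Big\{1,\frac{2b(y'_j)}m\Big\}\Big),\qquad b(y)=g(y)\Big(T-\frac{\Gamma_n}{w(y)}\Big)_+ .
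$$
7. With probability $\min\{1,s/\rho\}$, draw the clocks conditionally on $\min_jT'_j<T$ and return the $y'_j$ with the earliest clock. Otherwise return $y_{i^*}$.

---

The only model evaluation beyond those of GSI is scoring the target batch under $\pi_S$. Let $\hat\pi$ be the law of the output, including the rejection step. For $z>0$, define
$$
\kappa=\sum_y\frac{\pi_B(y)g(y)}{z}\min\Big\{1,\frac{w(y)}{zn}\Big\}\le\frac{MZ^2}{z^2n}\le\frac{CL^2}{z^2n},\qquad\qquad K=\frac{m\delta z}{8L}. \tag{2}
$$

**Theorem 1.** *Let $\pi_B$ and $\pi_S$ be arbitrary.*

*(i) For all parameter values, $\hat\pi\ge\big(1-(1+Z/w)^{-n}\big)\pi_{\beta,B}$ pointwise, and $\mathrm{KL}(\pi_{\beta,B}\|\hat\pi)\le\log(1+M/n)$.*

*(ii) If $\kappa\le\delta/64$ and $K\ge2$, then for every $y$,*
$$
\hat\pi(y)\ge(1-\eta)\,\pi_{\beta,B}(y),\qquad \eta=\Big(\frac{32\kappa}\delta\Big)^{K-1}+2e^{-mZ/(6L)}. \tag{3}
$$

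*(iii) If in addition $z\le Z$, then Algorithm 1 rejects with probability at most $\delta$, and*
$$
\mathrm{KL}(\pi_{\beta,B}\|\hat\pi)\le\delta\Big(\frac{32\kappa}\delta\Big)^{K}+6e^{-mZ/(6L)}. \tag{4}
$$

*In particular, let $z=1$ and $\epsilon\in(0,1]$. The rejection probability is at most $\delta$ and the KL error is at most $\epsilon$ whenever*
$$
n\ge\frac{64\,CL^2}{\delta}\qquad\text{and}\qquad m\ge\frac{12L}{\delta}\log\frac7\epsilon. \tag{5}
$$

In (5), the number of drafts does not depend on $\epsilon$. Part (i) shows that (1) is retained for every choice of parameters, with $CL^2$ in place of $CL^2-1$.

The theorem also applies when $\chi^2=\infty$. If $\pi_B\ll\pi_S$, then $\kappa\to0$ as $n\to\infty$ by dominated convergence. For $m=n$, $z=1$ and fixed $\delta$, (4) then gives error at most $(6+o(1))e^{-nZ/(6L)}$. This exponent depends on neither the draft model nor $\delta$.

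Because (3) is pointwise, it gives $\mathbb E_{\hat\pi}[r^*]\ge(1-\eta)\mathbb E_{\pi_{\beta,B}}[r^*]$ for every golden reward $r^*\ge0$. For GSI, the known reward gap is $O(n^{-1/2})$ under an additional assumption (Geuter et al., 2025, Theorem 2). If (3) holds at every prefix, then each $h$-step response has at least $(1-\eta)^h$ times its probability under stepwise sampling from $\pi_{\beta,B}$.

The best scale allowed in (iii) is $z=Z$. It replaces $CL^2$ by $M$ and $L$ by $\Lambda:=L/Z$ in (5), which matters when $\beta$ is large. The scale can be estimated from drafts.

**Corollary 2.** *Let $z$ be the average of $w$ over $n$ additional drafts. If $n\ge256M/\delta$ and $m\ge32\Lambda/\delta$, then Algorithm 1 rejects with probability at most $\delta$, and*
$$
\hat\pi\ge\Big(1-e^{-n/(8M)}-\Big(\frac{128M}{n\delta}\Big)^{m\delta/(16\Lambda)-1}-2e^{-m/(6\Lambda)}\Big)\pi_{\beta,B}.
$$

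## 5 Optimality

An *$(n,m)$-sampler* is a randomized algorithm that receives $n$ independent drafts and decides whether to reject. If it rejects, it also receives $m$ independent samples from $\pi_B$. It sees $(y,\pi_S(y),\pi_B(y),r(y))$ for each step $y$ it receives, and it must return one of these steps. GSI and Algorithm 1 are samplers in this sense. Rules that only select among drafts are samplers that never reject.

For finite $C$, let $\mathcal P(C,L)$ be the class of triples $(\pi_B,\pi_S,r)$ that satisfy the hypotheses of (1): coverage, $1+\chi^2(\pi_B\|\pi_S)\le C$, and $0\le r\le R$. A sampler *achieves* $(\epsilon,\delta)$ if, on every triple in this class, it rejects with probability at most $\delta$ and its output law $\pi$ satisfies $\mathrm{KL}(\pi_{\beta,B}\|\pi)\le\epsilon$. The sampler may depend on $\beta,C,L,\epsilon,\delta$.

**Theorem 3.** *There are universal constants $c,A>0$ with the following property. Let $C\ge2$, suppose an $(n,m)$-sampler achieves $(\epsilon,\delta)$, and put $\sigma=CL^2/n$.*

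*(a) If $\sigma\le1$, and either $\delta\le\sigma/256$ or $m\delta\le L/8$, then $\epsilon\ge\sigma/160$.*

*(b) If $\sigma\le1$, $0<\delta\le c$ and $\delta^2\log(1/\delta)\le c\sigma$, then*
$$
\epsilon\ge\delta\,\min\Big\{\frac12,\frac\sigma\delta\Big\}^{A(1+m\delta/L)} .
$$

*(c) If $L\ge2$, then $\epsilon\ge e^{-A(1+(n+m)/L)}$.*

By (a), beating the order $1/n$ requires both $n\gtrsim CL^2/\delta$ and $m\gtrsim L/\delta$, as in (5). Part (b) corresponds to the first term of (4). For $m=n$, part (c) corresponds to the second.

Let $N(\epsilon,\delta)$ be the least $n$ for which some $(n,n)$-sampler achieves $(\epsilon,\delta)$. The symbols $\asymp$ and $\gtrsim$ hide universal constants only.

**Theorem 4.** *There is a universal $c_0>0$ such that for $C\ge2$, $L\ge1$, $0\le\delta\le c_0$ and $0<\epsilon\le c_0$,*
$$
N(\epsilon,\delta)\asymp
\begin{cases}
\dfrac{CL^2}{\epsilon}, & \delta\le\epsilon,\\[3mm]
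\dfrac{CL^2}{\delta}+\dfrac L\delta\cdot\dfrac{\log(\delta/\epsilon)}{\log\big(2+\frac{\log(\delta/\epsilon)}{CL}\big)}, & e^{-CL/\delta}\le\epsilon<\delta .
\end{cases}
$$
*Moreover, for fixed $C$, $L\ge2$ and $\delta>0$, we have $N(\epsilon,\delta)\asymp L\log(1/\epsilon)$ for all sufficiently small $\epsilon$. Algorithm 1 with $z=1$ attains the last two rates.*

All proofs are in Appendix A.

## 6 Discussion

A rejection step can remove almost all of the bias of speculative sampling from a tilted policy. Consider the example of Geuter et al. (2025), with $\chi^2=2$ and $\beta=R=1$, and take $n=m=7100$. Their bound (1) gives an error of about $3\cdot10^{-3}$. At rejection rate $0.2$, which is similar to the rates in their experiments, (4) gives less than $10^{-20}$.

Our results are theoretical. We have not optimized the constants or run experiments. As in GSI, the saving lies in how rarely the target model must decode. The expected number of target samples is still of order $L\log(1/\epsilon)$ under (5), or $\Lambda\log(1/\epsilon)$ with $z=Z$. Theorem 4 also leaves open the transition between $\epsilon=e^{-CL/\delta}$ and the limit $\epsilon\to0$.

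## A Proofs

We abbreviate $p=\pi_B$, $q=\pi_S$, $P=\pi_{\beta,B}$ and $\bar w=w/Z$.

### A.1 Proof of Theorem 1

Besides the mapping and marking theorems, we use three standard facts. Let $\Xi$ be a Poisson process with diffuse intensity $\nu$.

- **(F1)** Mecke's formula (Last and Penrose, 2017, Chapter 4): for measurable $h\ge0$, $\ \mathbb E\sum_{\xi\in\Xi}h(\xi,\Xi\setminus\{\xi\})=\int\mathbb E\,h(\xi,\Xi)\,\nu(d\xi)$.
- **(F2)** Given that $\Xi$ has no point in a set $S$ of finite intensity, it has the law of $\Xi\setminus S$. This conditioning therefore cannot raise the probability of an *increasing* event, meaning one preserved by adding points.
- **(F3)** By Chernoff's bound, $\mathbb P(\mathrm{Poisson}(k/2)\ge k)\le(\sqrt e/2)^k\le e^{-k/6}$.

**Step 1: The ideal race.** Extend the drafts to an infinite sequence $(y_i,\Gamma_i)_{i\ge1}$. This is a Poisson process with intensity $q(y)\,dv$. Let $\Pi$ consist of the points $(y_i,\Gamma_i/w(y_i))$ with $w(y_i)>0$, together with an independent Poisson process of intensity $p(y)g(y)\,dt$ on $\{q=0\}\times(0,\infty)$.

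Then $\Pi$ has intensity $p(y)g(y)\,dt=ZP(y)\,dt$. Its earliest point $(Y^*,T^*)$ has independent coordinates, with $Y^*\sim P$ and $T^*$ exponential of rate $Z$. Clearly $T^*\le T$.

Let $\mathcal D=(y_i,\Gamma_i)_{i\le n}$. Given $\mathcal D$, the other points of $\Pi$ form a Poisson process with intensity $p(y)g(y)\mathbf 1\{t>\Gamma_n/w(y)\}\,dt$. Its mass before time $t$ is
$$
\mu(t)=\sum_{y:\,p(y)>0}p(y)g(y)\big(t-\Gamma_n/w(y)\big)_+ .
$$
Hence $\mathbb P(T^*=T\mid\mathcal D)=e^{-\mu(T)}$, and for $t_0\le T$,
$$
\mathbb P(Y^*=y,\ T^*<t_0\mid\mathcal D)=\int_0^{t_0}\mathbf 1\{t>\Gamma_n/w(y)\}\,p(y)g(y)e^{-\mu(t)}\,dt. \tag{6}
$$

For $P(y)>0$, put $a(y)=\mathbb P(T^*<T\mid Y^*=y)$. We claim that
$$
a(y)\le\big(1+1/\bar w(y)\big)^{-n}\le\big(1+n/\bar w(y)\big)^{-1}. \tag{7}
$$
This is trivial if $q(y)=0$. Otherwise, a point $(y,v)$ of the draft sequence wins with index above $n$ exactly when $\Pi$ has no point before $v/w(y)$ and at least $n$ arrivals precede $v$. By (F1) and (F2),
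$$
P(y)a(y)\le\int_0^\infty q(y)e^{-v/\bar w(y)}\,\mathbb P(\Gamma_n<v)\,dv=P(y)\,\mathbb E\,e^{-\Gamma_n/\bar w(y)}=P(y)\big(1+1/\bar w(y)\big)^{-n}.
$$
The second inequality in (7) is Bernoulli's inequality.

Let $\kappa_0=\mathbb E_P[(1+n/\bar w)^{-1}]$, so that $\mathbb P(T^*<T)=\mathbb E_P[a]\le\kappa_0$. Since $\mathbb E_P[1/\bar w]\le1$, Jensen's inequality gives $\kappa_0\ge1/(n+1)$. Also $\kappa_0\le\mathbb E_P\min\{1,\bar w/n\}$, which is the value of $\kappa$ at $z=Z$. As $\kappa$ decreases in $z$, we have $\kappa_0\le\kappa$ whenever $z\le Z$.

**Step 2: The rejection probability.** By the definition of $\rho$,
$$
\rho\le\mathbf 1\{\Gamma_n<n/2\}+\mathbf 1\{T^*<T\}+\tfrac\delta4\big(zT^*+(zT^*)^2\big).
$$
By (F3), $\mathbb P(\Gamma_n<n/2)\le e^{-n/6}\le3/(n+1)\le3\kappa_0$. So for every $z\ge0$,
$$
\mathbb E\rho\le4\kappa_0+\frac\delta4\Big(\frac zZ+\frac{2z^2}{Z^2}\Big). \tag{8}
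$$
Under the hypotheses of (iii), this is at most $\delta/16+3\delta/4\le\delta$.

**Step 3: The mass returned by the drafts.** Put $\lambda=m/2$ and condition on $\mathcal D$. For the analysis, generate all $J$ pairs $(y'_j,V_j)$, whether or not the algorithm rejects, without truncation and without conditioning the clocks. They form a Poisson process $\Xi$ with intensity $p(y)\,dv$ on $\mathcal Y\times[0,\lambda]$. The pairs $(y'_j,T'_j)$ have intensity
$$
p(y)g(y)\,\mathbf 1\big\{\Gamma_n/w(y)<t<\Gamma_n/w(y)+\lambda/g(y)\big\}\,dt. \tag{9}
$$
This is at most the conditional intensity in Step 1, with equality for $t<\lambda/L$.

The algorithm returns a target sample with probability $\mathbb E[\min(\rho,s)\mid\mathcal D]\le\mathbb E[s\mid\mathcal D]\le1-e^{-\mu(T)}$. So it returns $y_{i^*}$ with probability at least $\mathbb P(T^*=T\mid\mathcal D)$. Averaging over $\mathcal D$ gives
$$
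\mathbb P(\text{a draft equal to }y\text{ is returned})\ge\mathbb P(Y^*=y,\,T^*=T)=P(y)(1-a(y)). \tag{10}
$$
With (7), this proves the pointwise bound in (i). It also gives
$$
\mathrm{KL}(P\|\hat\pi)\le\mathbb E_P\log(1+\bar w/n)\le\log(1+M/n).
$$

**Step 4: Concentration of the correction.** From now on, assume $\kappa\le\delta/64$ and $K\ge2$. Put $\eta_1=(32\kappa/\delta)^{K-1}$. We show that whenever $\rho<1$,
$$
\mathbb P\Big(LT+\sum_{j\le J}b(y'_j)>\lambda\rho\ \Big|\ \mathcal D\Big)\le\eta_1. \tag{11}
$$
If $\rho<1$, then $\Gamma_n\ge n/2$ and $\rho=\frac\delta4\zeta\max(1,\zeta)$, where $\zeta=zT\in(0,\infty)$. The inequality $(1-1/v)_+\le\min\{1,v/4\}$ gives
$$
\Big(1-\frac{\Gamma_n}{Tw}\Big)_+\le\min\Big\{1,\frac{\zeta w}{zn}\Big\}\le\max(1,\zeta)\min\Big\{1,\frac w{zn}\Big\}.
$$
Multiply by $Tpg=\zeta pg/z$ and sum over $y$. This yields
$$
\mu(T)\le\zeta\max(1,\zeta)\,\kappa=\alpha\rho,\qquad\alpha:=4\kappa/\delta<1.
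$$
Let $X=\sum_{j\le J}b(y'_j)/(LT)$ and $k=\lambda\rho/(LT)$. Then $k\ge K$ and $\mathbb E[X\mid\mathcal D]=\lambda\mu(T)/(LT)\le k\alpha$. The variable $X$ is compound Poisson with summands in $[0,1]$, so for $\theta>0$,
$$
\mathbb E[e^{\theta X}\mid\mathcal D]\le\exp\big(k\alpha(e^\theta-1)\big).
$$
Choose $e^\theta=1/\alpha$. Since $k\ge K\ge2$ and $e^2\alpha\le32\kappa/\delta\le1/2$,
$$
\mathbb P(X>k-1\mid\mathcal D)\le\alpha^{k-1}e^{k}\le(e^2\alpha)^{k-1}\le\eta_1 .
$$
This is (11).

**Step 5: The mass returned by the target batch.** Condition on $\mathcal D$, $J$ and the $y'_j$. If $J\le m$ and $s\le\rho$, the algorithm draws the conditioned clocks with probability $\rho\cdot s/\rho=s$. It therefore returns $y'_j$ with exactly the probability that the *unconditioned* clock $T'_j$ is the earliest and precedes $T$.

Now condition only on $\mathcal D$, and put $t_0=\min(T,\lambda/L)$. The probability of returning a target sample equal to $y$ is at least the probability that $J\le m$, that $s\le\rho$, and that the earliest clock of $\Xi$ has label $y$ and precedes $t_0$.

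Let $\mathcal B$ be the event that $J\ge m$, or that $\rho<1$ and the event in (11) occurs. It is increasing in $\Xi$. By (F3) and (11), its conditional probability is at most $e^{-m/6}+\eta_1$. Outside $\mathcal B$, the conditions $J\le m$ and $s\le\rho$ hold even after one point is added to $\Xi$, because $s\le\min\{1,\sum_jb(y'_j)/\lambda\}$ and $b\le LT$. By (F1) and (9), the probability in question is at least
$$
\int_0^{t_0}\mathbf 1\{t>\Gamma_n/w(y)\}\,p(y)g(y)\ \mathbb P(\text{no clock precedes }t,\ \mathcal B^c\mid\mathcal D)\,dt .
$$
For $t<\lambda/L$, no clock precedes $t$ with probability $e^{-\mu(t)}$. By (F2), the probability in the integrand is at least $e^{-\mu(t)}(1-\eta_1-e^{-m/6})$.

Compare with (6) and average over $\mathcal D$. Using $\mathbb P(Y^*=y,\,T^*\ge\lambda/L)=P(y)e^{-mZ/(2L)}$, we obtain
$$
\begin{aligned}
\mathbb P(\text{a target sample equal to }y\text{ is returned})&\ge(1-\eta_1-e^{-m/6})\,\mathbb P(Y^*=y,\,T^*<T,\,T^*<\lambda/L)\\
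&\ge P(y)\big(a(y)-\eta_1a(y)-e^{-m/6}-e^{-mZ/(2L)}\big).
\end{aligned}
$$

**Step 6: Conclusion.** Add (10) and use $Z\le L$. With $\eta_2=2e^{-mZ/(6L)}$,
$$
\hat\pi(y)\ge P(y)\big(1-\eta_1a(y)-\eta_2\big).
$$
This proves (ii).

Suppose also that $z\le Z$. Then $mZ/L\ge8K\ge16$, so $\eta_1+\eta_2\le\frac12+2e^{-8/3}<\frac23$. Since $-\log(1-t)\le3t$ on $[0,\frac23]$ and $\mathbb E_P[a]\le\kappa$,
$$
\mathrm{KL}(P\|\hat\pi)\le3\kappa\eta_1+3\eta_2\le\delta(32\kappa/\delta)^K+6e^{-mZ/(6L)}.
$$
Together with Step 2, this proves (iii).

Finally, let $z=1\le Z$ and assume (5). Then $\kappa\le\delta/64$ and $K\ge\frac32\log7>2$. The right side of (4) is at most $2^{-m\delta/(8L)}+6e^{-m/(6L)}\le7e^{-m\delta/(12L)}\le\epsilon$. ∎

### A.2 Proof of Corollary 2

Since $M<\infty$, we have $\mathbb E_q[\bar w]=1$ and $\mathbb E_q[\bar w^2]=M$. Thus $\mathbb E[z/Z]=1$ and $\mathbb E[z^2/Z^2]\le1+M/n$. Averaging (8) and using $\kappa_0\le M/n$ bounds the rejection probability by $4M/n+\frac\delta4(3+2M/n)\le\delta$.

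The inequality $e^{-t}\le1-t+t^2/2$ for $t\ge0$ gives, with $\theta=1/(2M)$,
$$
\mathbb P(z<Z/2)\le\exp(-n\theta/2+n\theta^2M/2)=e^{-n/(8M)}.
$$
When $z\ge Z/2$, (2) gives $\kappa\le4M/n\le\delta/64$ and $K\ge m\delta/(16\Lambda)\ge2$. Apply Theorem 1(ii) conditionally on $z$ and average. ∎

### A.3 Proof of Theorem 3

We first reduce a sampler to a polynomial. A *type family* has at most three types $\tau$, one of which is called $H$. The reward is $R$ on $H$ and $0$ on the other types. The type masses $q_a(\tau)$ and $p_a(\tau)=\theta_\tau q_a(\tau)$ are affine in a parameter $a\in\mathbb C$, and the ratios $\theta_\tau\in[0,\infty)$ do not depend on $a$. Both vectors sum to one, and $p_a(H)=a$.

Call $a$ *admissible* if $p_a$ and $q_a$ are probability vectors and $\sum_\tau\theta_\tau p_a(\tau)\le C$. The tilted mass of $H$ is then
$$
P_a(H)=\frac{La}{1+(L-1)a}.
$$

**Lemma 5.** *Suppose an $(n,m)$-sampler achieves $(\epsilon,\delta)$, and fix a type family. There are numbers $\phi(\boldsymbol\tau),\psi(\boldsymbol\tau,\boldsymbol\tau')\in[0,1]$, indexed by type sequences of lengths $n$ and $m$, with the following properties. First, $\psi(\boldsymbol\tau,\boldsymbol\tau')\le\phi(\boldsymbol\tau)\mathbf 1\{H\in\boldsymbol\tau'\}$ whenever $H\notin\boldsymbol\tau$. Second, with*
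$$
f(a)=\sum_{\boldsymbol\tau,\boldsymbol\tau'}\psi(\boldsymbol\tau,\boldsymbol\tau')\,q_a^{\otimes n}(\boldsymbol\tau)\,p_a^{\otimes m}(\boldsymbol\tau'),
$$
*every admissible $a$ satisfies*
$$
\sum_{\boldsymbol\tau}\phi(\boldsymbol\tau)\,q_a^{\otimes n}(\boldsymbol\tau)\le\delta,\qquad\qquad\big|\sqrt{f(a)}-\sqrt{P_a(H)}\big|\le\sqrt\epsilon. \tag{12}
$$

*Proof.* Fix $\xi>0$ and a set of $\lceil1/\xi\rceil+3$ steps. For admissible $a$, split each type into atoms of $q$-mass $\xi$ and at most one smaller remainder atom. Set $p=\theta_\tau q$ on the atoms of type $\tau$. Label the atoms by a uniformly random injection into the fixed set. Every resulting triple lies in $\mathcal P(C,L)$.

Generate all $n+m$ samples in advance. With probability $1-O(\xi)$, they are distinct and avoid the remainder atoms. The input is therefore within $O(\xi)$ in total variation of the following idealized input:

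- the types have law $q_a^{\otimes n}\otimes p_a^{\otimes m}$;
- the labels form an independent, uniformly random tuple of distinct steps;
- a sample of type $\tau$ shows the masses $(\xi,\theta_\tau\xi)$ and the reward of $\tau$.

Given the types, the idealized input does not depend on $a$. Let $\phi_\xi$ and $\psi_\xi$ be the conditional probabilities, on this input, of rejecting and of returning a step of type $H$. They have the first property because the sampler returns a step that it received.

On each actual triple, the rejection probability is at most $\delta$. Since $\mathrm{KL}(P\|Q)\ge(\sqrt{P(H)}-\sqrt{Q(H)})^2$, the probability of returning type $H$ lies in the closed interval $\{t\ge0:|\sqrt t-\sqrt{P_a(H)}|\le\sqrt\epsilon\}$. Both statements survive averaging over the labels. A subsequential limit of $(\phi_\xi,\psi_\xi)$ as $\xi\to0$ therefore satisfies (12) for every admissible $a$. ∎

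**Lemma 6.** *Let $G$ be a polynomial with $|G|\le B$ on the circle $|\zeta|=5$ and $|G|\le\eta$ on $[0,h]$, where $0<h\le1$. For every integer $d\ge1$ and every $|v|\le1$,*
$$
|G(v)|\le\eta\,(11/h)^d+2^{-d}B .
$$

*Proof.* Let $I$ be the polynomial of degree at most $d$ that interpolates $G$ at $v_i=ih/d$, $0\le i\le d$. Lagrange's formula gives
$$
|I(v)|\le\eta\sum_{i=0}^d\frac{2^d}{(h/d)^d\,i!\,(d-i)!}=\eta\,\frac{(4d/h)^d}{d!}\le\eta\,(4e/h)^d.
$$
With $\omega(v)=\prod_i(v-v_i)$, Hermite's remainder formula gives
$$
|G(v)-I(v)|=\Big|\frac1{2\pi \mathrm i}\oint_{|\zeta|=5}\frac{\omega(v)\,G(\zeta)}{\omega(\zeta)(\zeta-v)}\,d\zeta\Big|\le5\Big(\frac24\Big)^{d+1}\frac B4\le2^{-d}B.
$$
Add the two bounds and use $4e<11$. ∎

**Step 1: The family for (a) and (b).** Let $\gamma=3C/4\ge3/2$. Use three types, with the following masses.

| Type | $p_a$ | $q_a$ |
|---|---|---|
| $H$ | $a$ | $La/(8n)$ |
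| $O$ | $1-a$ | $(1-a)/\gamma$ |
| $D$ | $0$ | $1-1/\gamma+a\big(1/\gamma-L/(8n)\big)$ |

Since $n\ge CL^2$, we have $L/(8n)\le1/\gamma$. Also $\sum_\tau\theta_\tau p_a(\tau)=8na/L+(1-a)\gamma$. So $a$ is admissible whenever $0\le La\le\sigma/32$.

**Step 2: Proof of (a).** Choose $a$ so that $t:=La=\sigma/32\le1/32$. Lemma 5 and a union bound give
$$
f(a)\le n\,q_a(H)+\delta\min\{1,ma\}=t/8+\min\{\delta,\,m\delta t/L\}\le t/4.
$$
On the other hand, $P_a(H)\ge32t/33$. By (12),
$$
\epsilon\ge t\big(\sqrt{32/33}-1/2\big)^2\ge t/5=\sigma/160.
$$

**Step 3: Growth of $f$ at complex arguments.** Assume the hypotheses of (b), with $c\le1/320$ sufficiently small. We claim that for complex $a$ with $L|a|\le320\delta$,
$$
|f(a)|\le\|p_a\|_1^m\Big(4\delta+\frac5{32}L|a|\Big). \tag{13}
$$
Let $k=\log(1/\delta)>1$. On $\{O,D\}$, define $\Delta=q_a/q_0-1$. In this step, expectations and $\|\cdot\|_k$ refer to $q_0$ or its product. We have $|\Delta(O)|=|a|$ and $|\Delta(D)|\le|a|/(\gamma-1)\le2|a|$. Moreover,
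$$
\mathbb E\Delta=-\frac{La}{8n},\qquad\qquad\mathbb E|\Delta|^2\le\frac{|a|^2}{\gamma-1}\le\frac{4|a|^2}C .
$$
For small $c$, $k|\Delta|\le640\,\delta\log(1/\delta)\le1/2$. Using $e^t\le1+t+t^2$ for $|t|\le1$,
$$
|1+\Delta|^k\le\exp\big(k\operatorname{Re}\Delta+k|\Delta|^2/2\big)\le1+k\operatorname{Re}\Delta+3k^2|\Delta|^2 .
$$
Take expectations and raise to the power $n/k$:
$$
\|1+\Delta\|_k^n\le\exp\Big(\frac{L|a|}8+\frac{12kn|a|^2}C\Big)\le\exp\Big(40\delta+12\cdot320^2\,\frac{\delta^2\log(1/\delta)}\sigma\Big).
$$
Also $\|q_a\|_1:=\sum_\tau|q_a(\tau)|\le\|1+\Delta\|_k+40\delta/n$. For small $c$, both $\|1+\Delta\|_k^n$ and $\|q_a\|_1^n$ are therefore at most $5/4$.

Hölder's inequality, $\phi\le1$, and (12) at $a=0$ give
$$
\sum_{\boldsymbol\tau\not\ni H}\phi(\boldsymbol\tau)\,|q_a^{\otimes n}(\boldsymbol\tau)|=\mathbb E\Big[\phi\prod_i|1+\Delta(\tau_i)|\Big]\le\tfrac54\,\delta^{1-1/k}=\tfrac{5e}4\,\delta\le4\delta .
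$$
For the remaining sequences,
$$
\sum_{\boldsymbol\tau\ni H}|q_a^{\otimes n}(\boldsymbol\tau)|\le n\,|q_a(H)|\,\|q_a\|_1^{n-1}\le\tfrac5{32}L|a| .
$$
Summing over $\boldsymbol\tau'$ contributes at most the factor $\|p_a\|_1^m$. This proves (13).

**Step 4: Proof of (b).** We may assume $\epsilon\le\delta$. Define
$$
G(v)=\frac{La-(1+(L-1)a)f(a)}{64\delta},\qquad a=\frac{64\delta v}L .
$$
For $|v|\le5$, (13) applies and $|1+(L-1)a|\le2$. We bound $G$ in three places.

- At $v=1$, we have $\|p_a\|_1=1$, so $|f(a)|\le14\delta$ and $|G(1)|\ge1-28/64>1/2$.
- On $|v|=5$, we have $\|p_a\|_1\le1+2|a|$. So $|f(a)|\le54\delta\,e^{640m\delta/L}$ and $|G|\le B:=7e^{640m\delta/L}$.
- On $[0,h]$, with $h=\min\{1,\sigma/(2048\delta)\}$, the parameter is admissible and $P_a(H)\le64\delta$. By (12), $|P_a(H)-f(a)|\le\sqrt\epsilon\,(16\sqrt\delta+\sqrt\epsilon)\le17\sqrt{\epsilon\delta}$. Hence $|G|\le\sqrt{\epsilon/\delta}$.

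Take $d=\lceil5+1000m\delta/L\rceil$, so that $2^{-d}B\le1/4$. Lemma 6 gives $1/4\le\sqrt{\epsilon/\delta}\,(11/h)^d$. With $b_0=\min\{1/2,\sigma/\delta\}$, we have $h/11\ge2^{-15}b_0\ge b_0^{16}$. Thus $\epsilon\ge\delta\,b_0^{32d+4}$, which proves (b).

**Step 5: Proof of (c).** Use two types with $p_a=q_a=(a,1-a)$. Every $a\in[0,1]$ is admissible. Define
$$
G(v)=La-(1+v)f(a),\qquad a=\frac v{L-1}.
$$
Then $|G(-1)|=L/(L-1)\ge1$. By (12), $|G|\le4\sqrt\epsilon$ on $[0,1]$. On $|v|=5$, we have $|a|\le10/L$ and $|f(a)|\le(1+2|a|)^{n+m}$, so $|G|\le16e^{20(n+m)/L}$.

Lemma 6 with $d=\lceil5+30(n+m)/L\rceil$ gives $1/2\le4\sqrt\epsilon\cdot11^d$. This proves (c). ∎

### A.4 Proof of Theorem 4

**Step 1: A common lower bound.** Take $c_0=\min\{c,1/2048\}$, and suppose an $(n,n)$-sampler achieves $(\epsilon,\delta)$. By ignoring extra drafts, it is also an $(n',n)$-sampler with $n'=\max\{n,\lceil CL^2\rceil\}$. Theorem 3(a) gives $CL^2/n'\le256(\epsilon+\delta)\le1/4$. This forces $n'=n$, so
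$$
n\ge\frac{CL^2}{256(\epsilon+\delta)}. \tag{14}
$$
Together with (1), this settles the case $\delta\le\epsilon$.

For $e^{-CL/\delta}\le\epsilon<\delta$, put
$$
t=\frac{\log(\delta/\epsilon)}{CL}\in(0,1/\delta],\qquad\qquad v=\frac{n\delta}{CL^2}=\frac\delta\sigma .
$$
We must show that the least feasible $v$ has order $1+t/\log(2+t)$.

**Step 2: The upper bound.** Let $v\ge A_0(1+t/\log(2+t))$ for a large universal $A_0$. Then $v\ge64$ and $v/32\ge\sqrt{2+t}$, so
$$
\frac v8\log\frac v{32}\ge\frac{A_0}{16}(\log2+t)\ge1+t .
$$
Apply Theorem 1(iii) with $z=1$ and $m=n$, so that $\kappa\le\delta/v$ and $K=vCL/8$. The first term of (4) is at most $\delta e^{-CL(1+t)}=\epsilon e^{-CL}\le\epsilon/2$. The second is at most $6e^{-vCL/(6\delta)}\le\frac12e^{-CL/\delta}\le\epsilon/2$.

**Step 3: The lower bound.** By (14), $v\ge1/512$. It remains to show that $v\gtrsim t/\log(2+t)$, and we may assume $v<t$.

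If $\delta^2\log(1/\delta)>c\sigma$, then
$$
v>\frac c{\delta\log(1/\delta)}\ge\frac{c\,t}{\log(2+t)},
$$
because $t\le1/\delta$ and $t/\log(2+t)$ is increasing.

Otherwise Theorem 3(b) applies and gives $CLt\le A(1+vCL)\log(2+v)$. Hence $t\le513A\,v\log(2+t)$.

**Step 4: The limit $\epsilon\to0$.** Fix $C$, $L\ge2$ and $\delta>0$, and take $z=1$ and $m=n$. Since $\kappa\le CL^2/n$, the right side of (4) is at most $7e^{-n/(6L)}$ for all large $n$, uniformly over $\mathcal P(C,L)$. Thus $N(\epsilon,\delta)\le(6+o(1))L\log(1/\epsilon)$. Theorem 3(c) gives $N(\epsilon,\delta)\ge\frac L2\big(A^{-1}\log(1/\epsilon)-1\big)$. ∎
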